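# Occam's razor without errors: how much memory can lossless quantum models save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models of a stochastic process can have lower memory entropy than classical ones, by an unbounded factor even with two causal states. We determine how much of this advantage survives lossless storage. Many independent copies of a process must be simulated exactly, from a register whose length may vary but is known classically, and the cost is the mean length per copy. We prove that for every process with $m\ge2$ causal states, qubits improve on bits by a factor of at most $O(\log m)$. This is optimal up to a factor $\log\log m$. For the perturbed coin the factor is at most 6. For strongly biased, very weakly correlated coins it tends to exactly 4, and for the Golden Mean process it is exactly 1. We also give Markov chains whose quantum memory entropy tends to zero, although every lossless quantum model needs $(1-o(1))\log m$ qubits per copy.

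## Introduction

A good model tells us what we may forget. Picture a tray of coins that is shaken once a second, so that each coin turns over with probability $p$. To imitate the tray we need not remember its history, because the present faces suffice. When $p$ is near $1/2$ even these seem excessive, since they say almost nothing about what comes next. How small a record will do?

Gu, Wiesner, Rieper and Vedral [1] showed that quantum mechanics changes the answer. The $\epsilon$-machine of a process [2] has memory entropy $C_\mu$. Whenever $C_\mu$ exceeds the mutual information $\mathbf E$ between past and future, their quantum model has entropy $C_q<C_\mu$. For the shaken coin, $C_\mu/C_q$ diverges as $p\to1/2$. Later work refined the construction [3,4] and found other unbounded advantages [5].

An entropy becomes a number of memory cells only through compression. Classically this needs no error, whereas Schumacher compression [6] has a small one. Gu et al. suggested realizing the saving for a lattice of coins with the lossless codes of Boström and Felbinger [7]. We ask how far any scheme of that kind can go.

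Existing results do not settle this. Koashi and Imoto [8] showed that the genuinely quantum part of an unknown signal cannot be compressed without error. A simulator, however, knows the past, may choose new states, and has only to reproduce classical statistics. With vanishing error, compression of known states is governed by the regularized entanglement of purification [9]. With no error and a fixed register, the cost is given by the positive semidefinite rank [10,11], whose lower bounds do not carry over to variable lengths. The classical variable-length problem is that of exact common information [12], which Yu and Tan solved for symmetric pairs of bits [13].

In this article we treat its quantum counterpart. One explicit quantity determines both the classical and the quantum lossless cost, up to a factor logarithmic in the number of causal states. For a fixed number of causal states, the lossless quantum advantage is therefore bounded.

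## Results

**Framework and tools.** Let $X$ be the causal state of a stationary process, that is, the class of pasts that predict the same future. It takes $m$ values and has distribution $\pi$. Let $Y$ be the future, with distribution $\sigma$, and let $P$ be the joint distribution. Logarithms written $\log$ are to base 2.

A *lossless model* of $K$ independent copies works as follows. Given $\mathbf x=(x_1,\dots,x_K)$, an encoder chooses a length $\ell$, possibly at random, and prepares $\ell$ qubits. A decoder learns $\ell$ for free and measures them. Thus there are positive operators $\rho_{\mathbf x,\ell}$ and measurements $\{E_{\mathbf y,\ell}\}$ on $\ell$ qubits with

$$\sum_\ell \operatorname{Tr}(\rho_{\mathbf x,\ell}E_{\mathbf y,\ell})=\prod_{i=1}^K P(y_i|x_i).$$

Let $R_q$ be the lower limit, as $K\to\infty$, of the least mean length divided by $K$. Define $R_c$ in the same way with bits. Then $R_q\le R_c\le C_\mu$.

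The states may be mixed and entangled across copies. Access to the full pasts does not help, since we can average over the pasts in each causal state. The codes of Ref. [7] are included, with $\ell$ their base length. Encoder and decoder share no randomness or entanglement, as that would be further memory. We charge for the model's input and not for its workspace.

For a Markov chain we may take $Y$ to be the next symbol, and the model can run indefinitely by encoding afresh after each step. Conversely, every finite $P$ has the same rates as some Markov chain: emit $(Y_t,X_t)$, with $X_t$ drawn independently from $\pi$ and $Y_t$ drawn from $P(\cdot|X_{t-1})$.

**Simplest lossless classical models.** For finite $Y$, write

$$L(x,y)=\frac{P(x,y)}{\pi(x)\sigma(y)},\qquad \Delta=\max(1-L,0).$$

The length carries only $O(\log K)$ bits, so $R_c$ is the exact common information rate of $P$ [12]. Call a finite random variable $W$ a *mediator* if $X$ and $Y$ are independent given $W$. Theorem 2 of Ref. [13] gives

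$$R_c\ge\min_W I(XY;W),\tag{1}$$

where the right side is Wyner's common information [14]. It also gives, for every mediator,

$$R_c\le I(X;W)+I(Y;W)+\sum_w P(w)\max_\gamma \mathbb E_\gamma\log\frac1L .\tag{2}$$

Here $\gamma$ ranges over the couplings of $P(x|w)$ and $P(y|w)$.

**The price of exactness.** Entropy is sensitive mainly to typical events. An exact model must also avoid overproducing rare ones. In particular, it must suppress each pair of past and future that is less likely than it would be under independence. Such pairs are those with $\Delta>0$.

To measure this burden, fix $0<\lambda\le1$. Call a nonnegative matrix $\gamma(x,y)$ *$\lambda$-admissible* if its row and column sums are at most $\pi$ and $\lambda\sigma$ respectively, or at most $\lambda\pi$ and $\sigma$. Put

$$M(\lambda)=\max_{\gamma\ \lambda\text{-admissible}}\ \sum_{x,y}\gamma(x,y)\Delta(x,y),\qquad \Omega=\int_0^1M(\lambda)\,\frac{d\lambda}{\lambda}.$$

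Each $M(\lambda)$ is the value of a transport problem, and the integral accounts for rare pasts and futures at all scales. Quantum models must pay for $\Omega$, and classical models need pay little more. This is our central result.

*Theorem 1.* If $X$ takes $m$ values and $Y$ takes finitely many, then

$$\frac{\Omega}{480}\le R_q\ln2\le R_c\ln 2\le(34+12\ln m)\,\Omega .$$

For every process with $m$ causal states, with $Y$ the entire future,

$$R_c\le480\,(34+12\ln m)\,R_q .$$

There are Markov chains with $m\to\infty$ for which $R_c/R_q\ge c\log m/\log\log m$, where $c>0$ is a constant.

The constants do not depend on the alphabet, the horizon or the smallest probability. We have not optimized them.

**The lattice of perturbed coins.** For coins the method gives much sharper constants. Let $\delta=|1-2p|\in(0,1)$. The formula of Yu and Tan [13] for this source simplifies to

$$R_c\ln2=\sqrt\delta\,\ln\!\Big(1+\frac{2\sqrt\delta}{1+\delta}\Big),\tag{3}$$

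which is at most $2\delta$ and is asymptotic to $2\delta$ as $\delta\to0$.

We also consider a *biased coin*. At each step it is left alone with probability $\delta$. Otherwise it is tossed afresh and lands heads with probability $\alpha$.

*Theorem 2.* (a) For the perturbed coin,

$$\delta/3\le R_q\ln2\le(1+\delta)\operatorname{artanh}\delta .$$

Hence $R_c\le6R_q$ for every $p$, and $\liminf_{p\to1/2}R_c/R_q\ge2$.

(b) For the biased coin, as $\alpha\to0$ and uniformly in $0<\delta\le\alpha^2$,

$$R_q=\tfrac12\delta\alpha\big[\log(1/\alpha)+O(1)\big],\qquad R_c=2\delta\alpha\big[\log(1/\alpha)+O(1)\big].$$

Hence $R_c/R_q\to4$.

For the perturbed coin $C_q\sim\frac12\delta^2\log(1/\delta)$, so $R_q/C_q\to\infty$. At $p=0.49$ the entropy suggests that one qubit can serve about 680 coins. No lossless quantum model serves more than 104 coins per qubit, and a lossless classical model already serves 20 per bit.

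**Processes with little or no advantage.** The *support graph* of $P$ is the bipartite graph that joins $x$ to $y$ when $P(x,y)>0$. If it has no cycle, we can find both rates exactly.

*Theorem 3.* (a) If $Y$ is finite and the support graph is a forest, then

$$R_q=R_c=\min_\nu\sum_{x,y}P(x,y)\log\frac1{\nu_x+\nu_y},$$

where $\nu$ ranges over probability distributions on the vertices of the graph.

(b) For every $m\ge4$ there is a Markov chain with $m$ causal states for which

$$C_\mu=\log m,\qquad C_q=O(1/\log m),\qquad R_q\ge\log m-2\log\log m .$$

The Golden Mean process emits a fair bit after each 0, and a 0 after each 1. Its support graph is a path, and the optimal $\nu$ puts weight $1/2$ on each vertex labelled 0. Thus $R_q=R_c=2/3$, although $\mathbf E\approx0.25$, $C_q\approx0.55$ and $C_\mu\approx0.92$. The classical value was known [15]. What is new is that no lossless quantum model beats it.

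Part (b) is inspired by the exclusion games of Ref. [16], which separate information cost from zero-error communication. Here the separation concerns mean length per copy, and it is nearly as large as $\log m$ allows.

## Discussion

The theorem of Ref. [1] concerns entropy and is not contradicted. Our results limit what it implies for exact simulation. With a fixed number of causal states, an unbounded saving in register length over the best lossless classical model requires some tolerance of error. Without it, the saving is a bounded factor, and even a strict saving can fail.

Quantum models remain useful in this setting. The factor 4 of Theorem 2 is attained by a new collective encoding, and the lower bound shows that this encoding is optimal to leading order. Exponential savings remain possible when the number of causal states grows.

Two gaps remain. We do not know whether the largest ratio $R_c/R_q$ has order $\log m/\log\log m$ or is slightly larger. For the unbiased coin, we have located $R_q\ln2/\delta$ only between $1/3$ and $1$ as $\delta\to0$.

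## Methods

Entropies are now in nats, and $r_q=R_q\ln2$, $r_c=R_c\ln2$. Unless stated otherwise, $Y$ is finite. We write $P^K$ for the distribution of $K$ copies.

A function $U(x,y)$ is *centred* if $\sum_x\pi(x)U(x,y)=0$ for all $y$ and $\sum_y\sigma(y)U(x,y)=0$ for all $x$. By $\|U\|$ we mean the operator norm of the matrix $\sqrt{\pi(x)\sigma(y)}\,U(x,y)$.

**Tools for quantum models.** We begin with four observations.

**1.** *A lossless model of mean length $\bar\ell$ yields a matrix $P'(\mathbf x,\mathbf y)=\operatorname{Tr}(\rho_{\mathbf x}E_{\mathbf y})$ with $0\le P'\le P^K$ and total mass $\mu\ge1/(\bar\ell+1)$. Here $\rho_{\mathbf x}\ge0$, and $\{E_{\mathbf y}\}$ is a measurement in dimension $d\le2^{\bar\ell+2}$.*

**Proof:** Take the direct sum over the lengths $\ell<\bar\ell+1$, and absorb $\pi^K(\mathbf x)$ into $\rho_{\mathbf x}$. Markov's inequality bounds the mass. ∎

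In all lower bounds we take models with $\bar\ell/K\to R_q$. Then $1/\mu=O(K)$ and $\ln d\le Kr_q+o(K)$.

**2.** *The matrix $P'/\sqrt{\pi^K\sigma^K}$ has trace norm at most $d$.*

**Proof:** Let $\rho=\sum_{\mathbf x}\rho_{\mathbf x}$ and $N_{\mathbf x}=\rho^{-1/2}\rho_{\mathbf x}\rho^{-1/2}$, with the inverse taken on the support. Then $\sum N_{\mathbf x}\le I$, and $P'$ is the Hilbert–Schmidt inner product of $\rho^{1/4}N_{\mathbf x}\rho^{1/4}$ and $\rho^{1/4}E_{\mathbf y}\rho^{1/4}$. For any $E\ge0$,

$$\|\rho^{1/4}E\rho^{1/4}\|_2^2=\operatorname{Tr}(E\rho^{1/2}E\rho^{1/2})\le\operatorname{Tr}E\ \operatorname{Tr}\rho E .$$

Also $\operatorname{Tr}\rho N_{\mathbf x}\le\pi^K(\mathbf x)$ and $\operatorname{Tr}\rho E_{\mathbf y}\le\sigma^K(\mathbf y)$. The normalized matrix is therefore a product of two matrices of Frobenius norm at most $\sqrt d$. ∎

The next observation is our main tool. Related uses of analytic continuation appear in population recovery [17].

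**3.** *Let $U_\zeta(x,y)$ be centred, and analytic in $\zeta$ on a neighbourhood of the strip $|\operatorname{Im}\zeta|\le1$. Suppose that it is even in $\zeta$, that $U_0=0$, and that $\|U_\zeta\|\le1$ on the strip. For real $\omega$, suppose that $U_\omega$ is real, that $U_\omega\ge-1$, and that $e(\omega):=-\mathbb E_PU_\omega\ge0$. Then*

$$r_q\ge\int_{-\infty}^\infty e(\omega)\chi(\omega)\,d\omega,\qquad\chi(\omega)=\frac{\pi}{4\sinh^2(\pi\omega/2)} .$$

**Proof:** Define

$$G(\zeta)=\sum_{\mathbf x,\mathbf y}P'(\mathbf x,\mathbf y)\prod_{i=1}^K\big(1+U_\zeta(x_i,y_i)\big).$$

Since $U_\zeta$ is centred, $\|1+U_\zeta\|=\max(1,\|U_\zeta\|)=1$. Observation 2 then gives $|G|\le d$ on the strip.

For real $\omega$ the product is nonnegative, so $P'\le P^K$ gives $0\le G(\omega)\le\exp(-Ke(\omega))$.

For small $b>0$, the entries of $U_{ib}$ are real and of order $b^2$. Hence $G(ib)\ge\mu(1-Cb^2)^K$, with $C$ independent of $K$ and $b$.

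The function $\ln|G|$ is subharmonic and bounded above on $0<\operatorname{Im}\zeta<1$. Seen from $ib$, the upper boundary has harmonic measure $b$. The real axis has density

$$p_b(\omega)=\frac{\sin\pi b}{2(\cosh\pi\omega-\cos\pi b)}.$$

Therefore

$$\ln\mu+K\ln(1-Cb^2)\le b\ln d-K\int e(\omega)p_b(\omega)\,d\omega .$$

Divide by $Kb$, let $K\to\infty$, and then let $b\to0$. Since $p_b/b\to\chi$, Fatou's lemma gives the claim. ∎

We will use that $|\tanh(\pi\zeta/4)|\le1$ on the strip, and that

$$\int\tanh^2(\pi\omega/4)\,\chi(\omega)\,d\omega=\frac14\int\operatorname{sech}^4v\,dv=\frac13.\tag{4}$$

**4.** *Suppose that complex matrices $\Psi_K$ of rank at most $d_K$ satisfy $|\Psi_K|^2\le P^K$ entrywise and $\sum|\Psi_K|^2\to1$. Then $r_q\le\limsup K^{-1}\ln d_K$.*

**Proof:** Given $\mathbf x$, with probability $\sum_{\mathbf y}|\Psi_K(\mathbf x,\mathbf y)|^2/\pi^K(\mathbf x)$ store the state proportional to $\sum_{\mathbf y}\Psi_K(\mathbf x,\mathbf y)|\mathbf y\rangle$. These states lie in a fixed space of dimension at most $d_K$, and the decoder measures $\mathbf y$. Otherwise store $\mathbf x$, and let the decoder sample from row $\mathbf x$ of $P^K-|\Psi_K|^2$. One flag distinguishes the two cases. The second case contributes $o(K)$ to the mean length. ∎

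**Proof of Theorem 1: the quantum lower bound.** Let $\gamma$ attain $M(\lambda)$. We may assume that it vanishes wherever $L\ge1$. Put $g=\gamma/(\pi\sigma)$. Form $\Gamma_\lambda$ from $g$ by subtracting its row and column means and adding back its overall mean, all taken under $\pi\otimes\sigma$. Then $\Gamma_\lambda$ is centred, and

$$\Gamma_\lambda\ge-2,\qquad\|\Gamma_\lambda\|\le\sqrt\lambda,\qquad\mathbb E_P\Gamma_\lambda=\sum\gamma\,(L-1)=-M(\lambda).$$

The first bound holds because the row and column means are at most 1. For the second, Cauchy–Schwarz gives $|\sum\gamma(x,y)f(x)f'(y)|\le\sqrt\lambda\,\|f\|_{L^2(\pi)}\|f'\|_{L^2(\sigma)}$. Centring is an orthogonal projection on each side, so it cannot increase the norm.

Apply observation 3 to $\frac12\tanh^2(\pi\zeta/4)\,\Gamma_1$. By (4), $M(1)\le6r_q$.

We treat all smaller scales together by giving them different frequencies. Let $S(v)=\sin^4v/v^2$ and $\lambda_j=\exp(-10\cdot2^j)$, and set

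$$U_\zeta=\frac16\sum_{j=0}^{j_0}S(2^j\zeta)\,\Gamma_{\lambda_j}.$$

Since $|S(v)|\le e^{4|\operatorname{Im}v|}$, we have $\|U_\zeta\|\le\frac16\sum_je^{-2^j}<1$ on the strip. For real $v$ we have $0\le S(v)\le\min(v^2,v^{-2})$. Hence $\sum_jS(2^j\omega)\le8/3$ and $U_\omega\ge-8/9$. Observation 3 therefore applies.

For $|\omega|\le1$ we have $\chi(\omega)\ge1/(7\omega^2)$. Thus, for $n\ge1$,

$$\int S(n\omega)\chi(\omega)\,d\omega\ge\frac n7\int_{-1}^1\Big(\frac{\sin v}v\Big)^4dv\ge\frac n7 .$$

Letting $j_0\to\infty$ gives $\sum_j2^jM(\lambda_j)\le42r_q$. As $M$ is nondecreasing,

$$\Omega=\int_0^\infty M(e^{-n})\,dn\le10M(1)+10\sum_{j\ge0}2^jM(\lambda_j)\le480\,r_q .\qquad∎$$

**Proof of Theorem 1: the classical upper bound.** We construct a mediator for (2). For $0<s<1$, let $Z_s=\{(x,y):L(x,y)\le s\}$. Let $A_x,B_y\in(0,1]$, which depend on $s$, minimize

$$F_s=\sum_x\pi(x)\ln\frac1{A_x}+\sum_y\sigma(y)\ln\frac1{B_y}$$

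subject to $A_x+B_y\le1$ on $Z_s$. Put $F=\int_0^1F_s\,ds$.

**5.** *$F\le4\Omega$ and $M(1)\le\Omega$.*

**Proof:** Scaling a matrix shows that $M(\lambda)\ge\lambda M(1)$, which gives the second claim.

For the first, let $\xi_{xy}\ge0$ be Lagrange multipliers for the constraints on $Z_s$. They vanish unless $A_x+B_y=1$. Put $u_{xy}=\xi_{xy}A_x$ and $v_{xy}=\xi_{xy}B_y$. If row $x$ meets $Z_s$, then $A_x<1$ and stationarity gives $\sum_yu_{xy}=\pi(x)$. Otherwise $A_x=1$. The same holds for columns, with $v$ and $\sigma$. Hence

$$F_s=\sum_{Z_s}\Big[u\ln\frac{u+v}u+v\ln\frac{u+v}v\Big],$$

where terms with $\xi=0$ are omitted. If $u\le v$, the bracket is at most

$$u\Big(2+\ln\frac vu\Big)=\int_0^1\big[\min(u,\lambda v)+\min(\lambda u,v)\big]\frac{d\lambda}\lambda .$$

By symmetry, the integral bounds the bracket in all cases. The matrices $\min(u,\lambda v)$ and $\min(\lambda u,v)$ are supported on $Z_s$ and are $\lambda$-admissible, one of each type.

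Fix $\lambda$ and one of the two types. Build an admissible $\gamma$ greedily: visit the pairs in order of increasing $L$, and give each as much mass as its row and column allow. Once $Z_s$ has been visited, each of its pairs lies in a full row or column. These lines have total capacity at most $2\gamma(Z_s)$. Thus every admissible matrix of this type supported on $Z_s$ has mass at most $2\gamma(Z_s)$.

Finally, $\int_0^1\gamma(Z_s)\,ds=\sum\gamma\Delta\le M(\lambda)$. Each type therefore contributes at most $2\Omega$ to $F$. ∎

Now put $\varphi_x=1/A_x-1$ and $\psi_y=1/B_y-1$, and define

$$D(x,y)=\int_0^1\min(1,\varphi_x\psi_y)\,ds,\qquad\tau=\sum\pi\sigma D .$$

**6.** *$\tau\le3F/2$. If $h(x)\ge0$ has $\pi$-mean 1, then $\sum\pi\sigma D\ln h\le2F$. The same holds for a function $h(y)\ge0$ of $\sigma$-mean 1.*

**Proof:** Note that $F_s=\sum\pi\ln(1+\varphi)+\sum\sigma\ln(1+\psi)$, and that $\min(1,\psi)\le\frac32\ln(1+\psi)$. The first claim follows from $\min(1,\varphi\psi)\le\min(1,\varphi)+\min(1,\psi)$. The second follows by averaging

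$$\min(1,\varphi\psi)\ln h\le2\ln(1+\varphi)+2h\ln(1+\psi).$$

To check this inequality, we may assume $h>1$. If $\varphi\ge\sqrt h$, the first term on the right suffices. Otherwise the left side is at most $\sqrt h\min(1,\psi)\ln h\le h\min(1,\psi)$. The last claim follows by symmetry. ∎

For $0<z<1$, define

$$a_{s,z}(x)=\frac{\mathbf 1[z<A_x]}{A_x},\qquad b_{s,z}(y)=\frac{\mathbf 1[z>1-B_y]}{B_y}.$$

Their product vanishes on $Z_s$, and

$$\int_0^1a_{s,z}(x)b_{s,z}(y)\,dz=\frac{\max(A_x+B_y-1,0)}{A_xB_y}=1-\min(1,\varphi_x\psi_y).$$

Consequently,

$$L=\iint a_{s,z}b_{s,z}\,ds\,dz+J,\qquad J=L-1+D.$$

Since $\varphi_x\psi_y\ge1$ on $Z_s$, we have $\Delta\le D\le1$, and so $0\le J\le L$. Since $L-1$ is centred, $J$ and $D$ have the same row and column means. Write these as $\tau h_1(x)$ and $\tau h_2(y)$. We may assume $\tau>0$, as otherwise $L\equiv1$ and $r_c=0$.

Split $J$ into its $m$ rows. Row $x_0$ receives weight $\tau/m$, with $a_{x_0}(x)=\mathbf 1[x=x_0]$ and $b_{x_0}(y)=mJ(x_0,y)/\tau$. We now have

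$$L(x,y)=\int a_w(x)b_w(y)\,\nu(dw)$$

for a measure $\nu$ of total mass $1+\tau$. The distribution $\pi(x)\sigma(y)a_w(x)b_w(y)\nu(dw)$ defines a mediator $W$. Only finitely many distinct pairs $(a_w,b_w)$ occur, so $W$ may be taken finite.

**7.** *$I(X;W)+I(Y;W)\le5F+\tau+2\tau\ln m$.*

**Proof:** The left side equals $\mathbb E\ln(a_Wb_W)+\mathbb E\ln(d\nu/dP_W)$. By Jensen's inequality, the second term is at most $\ln(1+\tau)\le\tau$.

In the first term, the labels $(s,z)$ contribute at most $F$, because $\int a_{s,z}b_{s,z}\,dz\le1$. For the row labels we use $\pi(x)J(x,y)\le\tau h_2(y)$. They contribute

$$\sum\pi\sigma J\ln\frac{mJ}\tau\le\tau\ln m+\tau\sum_y\sigma h_2\ln h_2+\tau\sum_x\pi h_1\ln\frac1\pi .$$

The distribution $\pi h_1$ has entropy at most $\ln m$, so the last sum is at most $\sum_x\pi h_1\ln h_1+\ln m$. By observation 6, both $\tau\sum\pi h_1\ln h_1$ and $\tau\sum\sigma h_2\ln h_2$ are at most $2F$. ∎

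**8.** *The last term of (2) is at most $2M(1)+\tau$.*

**Proof:** A row label fixes $X$, so its coupling is unique. These labels contribute $\sum\pi\sigma J\ln(1/L)\le\sum\pi\sigma\Delta\le\tau$. Here we used $J\le L$ and $L\ln(1/L)\le1-L$.

Now fix $s$. Weight the maximizing coupling of each label $(s,z)$ by the probability density of that label, and integrate over $z$. The result is a 1-admissible matrix supported where $L>s$. There, convexity gives $\ln(1/L)\le\Delta\ln(1/s)/(1-s)$. These labels therefore contribute at most

$$M(1)\int_0^1\frac{\ln(1/s)}{1-s}\,ds\le2M(1).\qquad∎$$

Combining (2) with observations 5–8 gives

$$r_c\le(8+3\ln m)F+2M(1)\le(34+12\ln m)\,\Omega .$$

**Proof of Theorem 1: infinite futures.** Now $L$ is a Radon–Nikodym derivative, and the vector $L(\cdot,y)$ lies in the simplex $\{v\ge0:\sum_x\pi(x)v_x=1\}$. Triangulate this simplex into cells of diameter at most $\eta$ in the maximum norm. Let $Y^-$ be the cell containing $L(\cdot,Y)$, with ties broken in a fixed way. Let $\beta_v(y)$ be the barycentric coordinates of $L(\cdot,y)$ in that cell.

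Introduce a vertex $v$ through the joint distribution $\pi(x)\sigma(dy)\beta_v(y)v_x$, which has marginal $P$. Let $Y^+=(Y^-,v)$. Then $X$ and $Y$ are independent given $Y^+$, so a decoder can generate $Y$ from $Y^+$. It can also compute $Y^-$ from $Y$. Thus $r_c(Y)\le r_c(Y^+)$ and $r_q(Y^-)\le r_q(Y)$.

The likelihood vector of $Y^+$ is $v$, and that of $Y^-$ lies in the same cell. Merging columns turns a $\lambda$-admissible matrix for $Y^+$ into one for $Y^-$, and its mass is at most $\lambda$. Hence $M^+(\lambda)\le M^-(\lambda)+\eta\lambda$ and $\Omega^+\le\Omega^-+\eta$. Apply the finite case to $Y^\pm$ and let $\eta\to0$. ∎

**Proof of Theorem 1: near-optimality.** We use the Frankl–Rödl theorem [18], as Ref. [19] did for exact communication. It gives a constant $\eta>0$ with the following property for $n$ divisible by 4. If two families $\mathcal A,\mathcal B$ of subsets of $\{1,\dots,n\}$ contain no pair $x\in\mathcal A$, $y\in\mathcal B$ with $|x\cap y|=n/4$, then $|\mathcal A||\mathcal B|\le(4-\eta)^n$.

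Take $P(x,y)\propto(|x\cap y|-n/4)^2$ on pairs of subsets. The matrix $|x\cap y|-n/4$ has rank at most $n+1$, so observation 4 gives $r_q\le\ln(n+1)$.

The square has mean $3n/16$ over uniform pairs, and maximum $9n^2/16$. Hence $H(XY)\ge n\ln4-\ln3n$. Given any value of a mediator, the support is a product set that avoids the zeros of $P$. So $H(XY|W)\le n\ln(4-\eta)$, and (1) shows that $r_c$ grows linearly in $n$.

For the associated Markov chain, $r_c\le\ln m\le n\ln2$. Thus $\log m=\Theta(n)$, and the claim follows. ∎

**Proof of Theorem 2(a).** Label the faces by $\pm1$, exchanging the labels of $y$ if $p>1/2$. Then $L=1+\delta xy$. Observation 3 with $U_\zeta=-\tanh^2(\pi\zeta/4)\,xy$ gives $r_q\ge\delta/3$, by (4).

For the upper bound we approximate $\sqrt{P^K}$ by a truncated form of positive random features [20]. Put $\theta=\operatorname{artanh}\delta$, $v_{\mathbf x}=\sqrt{\theta/2}\,\mathbf x$ and $n=\theta K/2$. Then $|v_{\mathbf x}|^2=n$, and $\sqrt{P^K}$ is a constant multiple of $e^{v_{\mathbf x}\cdot v_{\mathbf y}}$. Fix $\eta>0$. For a standard Gaussian vector $w\in\mathbb R^K$, set

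$$f_w(\mathbf x)=e^{w\cdot v_{\mathbf x}-n/2}\,\mathbf 1\big[w\cdot v_{\mathbf x}\le n(1+\delta+\eta)\big].$$

Since $v_{\mathbf x}\cdot v_{\mathbf y}\ge-n$, the ratio $f_w(\mathbf x)f_w(\mathbf y)/e^{v_{\mathbf x}\cdot v_{\mathbf y}}$ lies in $[0,T]$, where $T=e^{K\theta(1+\delta+\eta)}$.

Completing the square shows that the mean of this ratio is a probability. It is the probability that two Gaussians, each of mean $n+v_{\mathbf x}\cdot v_{\mathbf y}$ and variance $n$, both lie below the threshold. It is thus at most 1. It tends to 1 uniformly over the pairs with $\mathbf x\cdot\mathbf y\le K(\delta+\eta/2)$, and these have $P^K$-probability tending to 1.

Average over $\lceil K^4T\rceil$ independent vectors $w$. By Bernstein's inequality, each averaged ratio is within $1/K$ of its mean, except with probability $2e^{-K^2/3}$. For large $K$, one choice therefore works for all $4^K$ pairs. Let $\Psi_K$ be $\sqrt{P^K}$ times the averaged ratio, divided by $1+1/K$. It has rank at most $\lceil K^4T\rceil$ and satisfies the hypotheses of observation 4.

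Letting $\eta\to0$ gives $r_q\le\theta(1+\delta)$. The statements about $R_c/R_q$ follow from (3). ∎

**Proof of Theorem 2(b).** Put $t=\alpha/(1-\alpha)$, $u(1)=t^{-1/2}$ and $u(0)=-t^{1/2}$. Then $u$ has mean 0 and variance 1, and $L=1+\delta\,u(x)u(y)$. We prove four bounds.

**9.** *$r_c\le2\delta[H_2(\alpha)+\alpha]$, where $H_2$ is the binary entropy.*

**Proof:** Let $W$ be the face if the coin is left alone, and a blank otherwise. Then $I(X;W)=I(Y;W)=\delta H_2(\alpha)$. Only the blank can contribute positively to the last term of (2). Any coupling of $\pi$ with itself has $x\ne y$ with probability at most $2\alpha$. The term is thus at most $2\alpha(1-\delta)\ln\frac1{1-\delta}\le2\alpha\delta$. ∎

**10.** *$r_c\ge2\kappa\delta\alpha(1-\alpha)-\delta^2$, where $\kappa=\ln(1/t)/(1-2\alpha)$.*

**Proof:** A coin of bias $\beta$ has relative entropy at least $\kappa(\beta-\alpha)^2$ with respect to one of bias $\alpha$ [21]. Let $\beta_W$ and $\beta'_W$ be the biases of $X$ and $Y$ given a mediator. Then

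$$I(X;W)+I(Y;W)\ge2\kappa\,\mathbb E\big[(\beta_W-\alpha)(\beta'_W-\alpha)\big]=2\kappa\delta\alpha(1-\alpha).$$

Subtracting $I(X;Y)$ from the left side gives $I(XY;W)$. Since $I(X;Y)\le\mathbb E_PL-1=\delta^2$, the claim follows from (1). ∎

**11.** *$r_q\ge\frac12\delta t\,[\ln(1/t)-1]$.*

**Proof:** Let $n=\ln(1/t)$ and $U_\zeta=-t\sin^2(n\zeta/2)\,u(x)u(y)$. On the strip, $\|U_\zeta\|\le t\cosh^2(n/2)\le1$. On the real axis, $U_\omega\ge-1$. Observation 3 applies, and $\int\sin^2(n\omega/2)\chi(\omega)\,d\omega=(n\coth n-1)/2$. ∎

**12.** *For small $\alpha$ and $\delta\le\alpha^2$,*

$$r_q\le\frac{\delta(t+3\delta)}{2(1-\delta)}\big[2+\ln(3+12/t)\big].$$

**Proof:** Write $\ln L=\theta\,u(x)u(y)+c(x)+c(y)$. Taking the cross ratio gives

$$\theta\,(t+2+1/t)=\ln\frac{(1+\delta/t)(1+\delta t)}{(1-\delta)^2},$$

so $0<\theta\le\delta/(1-\delta)$.

Keep only the strings whose fraction of heads is within $K^{-1/3}$ of $\alpha$. For these, define

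$$v_{\mathbf x}=\sqrt\theta\,\Big(u(x_1),\dots,u(x_K),\sqrt{K(t+\delta)}\Big),\qquad s=v_{\mathbf x}\cdot v_{\mathbf y}.$$

The sum $\sum_iu(x_i)u(y_i)$ is smallest when the heads are disjoint, so it is at least $-K(t+o(1))$. Thus, for large $K$, we have $s\ge0$ and $|v_{\mathbf x}|^2\le T:=3\theta K$. Under $P^K$, the ratio $s/K$ tends to $\theta(t+2\delta)$ in probability. Moreover, $P^Ke^{-s}$ is a function of $\mathbf x$ times a function of $\mathbf y$. It remains to approximate $e^{s/2}$ from below, in modulus, by a matrix of low rank.

Let $k=\lceil\theta K(t+3\delta)/4\rceil$. Let $p_j$ be the Laguerre polynomials, orthonormal for the weight $e^{-v}$ on $[0,\infty)$ and signed so that

$$vp_j=(j+1)p_{j+1}+(2j+1)p_j+jp_{j-1}.$$

Put $n=\lfloor\sqrt k\rfloor$ and $f=n^{-1/2}\sum_{k-n<j\le k}p_j$. In the expansion of $(v-4k)f$, four boundary coefficients are $O(k/\sqrt n)$. The other nonzero coefficients, fewer than $n$ in number, are $O(\sqrt n)$. Its squared norm is therefore $O(k^{3/2})$. So a random variable $V$ with density $f(v)^2e^{-v}$ satisfies $V/4k\to1$ in probability.

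The function $\int_0^\infty f(s+v)^2e^{-v}dv$ is a positive polynomial in $s$ of degree $2k$. It equals $|q(s)|^2$ on the real line for some complex polynomial $q=\sum_jq_js^j$ of degree $k$. For $s\ge0$,

$$|q(s)|^2=e^s\Pr[V\ge s].$$

Hence $|q(s)|e^{-s/2}\le1$ on all retained pairs, and this quantity tends to 1 in $P^K$-probability.

Since $|q|\le e^{2k}$ on $[0,4k]$, Bernstein's growth inequality gives $|q(s)|\le e^{2k}(3+|s|/k)^k$ for complex $s$. Cauchy's estimates then give

$$\sum_j|q_j|T^j\le\Lambda:=(k+1)\,e^{2k}(3+12/t)^k .$$

So $q(s)=\sum_jq_j\,v_{\mathbf x}^{\otimes j}\cdot v_{\mathbf y}^{\otimes j}$ is an inner product of vectors of squared norm at most $\Lambda$. There are at most $2^{K+1}$ such vectors. The Johnson–Lindenstrauss lemma, used as in Ref. [22], gives a matrix $\tilde q$ of rank $O(K^3\Lambda^2)$ whose entries are within $1/K$ of $q(s)$.

Set $\Psi_K=\sqrt{P^K}e^{-s/2}\tilde q/(1+1/K)$ on the retained strings, and $\Psi_K=0$ elsewhere. Its rank is at most that of $\tilde q$. As $s\ge0$, it satisfies the hypotheses of observation 4. Thus $r_q\le\lim2K^{-1}\ln\Lambda$, which gives the claim. ∎

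For $\delta\le\alpha^2$, observations 9–12 give the two expansions of Theorem 2(b).

**Proof of Theorem 3.** We adapt the triangular bound on positive semidefinite rank [11] to variable lengths. Call a set of pairs *triangular* if it can be listed as $(x_1,y_1),(x_2,y_2),\dots$ with $P(x_i,y_j)=0$ for $i>j$.

**13.** *Let $T$ be a finite random variable, jointly distributed with $(X,Y)$. If the support of $(X,Y)$ given each value of $T$ is triangular, then $r_q\ge H(XY|T)$.*

**Proof:** Given $K$ values of $T$, the conditional support of $(\mathbf x,\mathbf y)$ is triangular in lexicographic order. List those of its pairs with $P'>0$. Then $\rho_{\mathbf x_i}E_{\mathbf y_j}=0$ for $j<i$, while $\rho_{\mathbf x_i}E_{\mathbf y_i}\ne0$. So the range of each $E_{\mathbf y_i}$ leaves the span of the earlier ranges, and the list has at most $d$ entries.

Write $H=H(XY|T)$ and fix $\eta>0$. The conditional probability of $(\mathbf x,\mathbf y)$ exceeds $e^{-K(H-\eta)}$ only with exponentially small probability. Therefore

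$$\mu\le P^K(P'>0)\le d\,e^{-K(H-\eta)}+e^{-cK}$$

for some $c>0$. Since $1/\mu=O(K)$, we obtain $r_q\ge H-\eta$. ∎

*Part (a).* Let $\nu$ attain the minimum, and call its value $\Phi$. Given the edge $(x,y)$, let $W$ be one of its endpoints, chosen with probability proportional to $\nu$. Each value of $W$ fixes $X$ or $Y$. So $W$ is a mediator and all couplings in (2) are unique, which gives

$$r_c\le I(XY;W)\le\mathbb E\ln\frac{P(W|X,Y)}{\nu_W}=\Phi .$$

For the converse, put $z_{xy}=P(x,y)/(\nu_x+\nu_y)$ on each edge. Optimality of $\nu$ says that these weights sum to at most 1 at each vertex. The graph is bipartite, so $z$ is the mean of the indicator of a random matching $T$.

For each matching, $\sum_{(x,y)\in T}(\nu_x+\nu_y)\le1$. The mean of this sum is $\sum P=1$, so it equals 1 almost surely. Given $T$, choose its edge $(x,y)$ with probability $\nu_x+\nu_y$. This edge has distribution $P$, and $H(XY|T)=\Phi$.

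Every matching in a forest is triangular. Indeed, draw an arrow $i\to j$ when $i\ne j$ and $P(x_i,y_j)>0$. A directed cycle would give a cycle in the forest, so the pairs can be ordered with all arrows pointing forward. Observation 13 now gives $r_q\ge\Phi$.

*Part (b).* Let $k=\lceil m/\log^2m\rceil$. Let $X$ be uniform on $\{1,\dots,m\}$, and let $Y$ be a uniform $k$-element subset that omits $X$. Take the associated Markov chain, for which $C_\mu=\log m$.

Given $T=Y\cup\{X\}$, the $k+1$ pairs $(x,T\setminus\{x\})$ are equally likely, and all their cross entries vanish. Observation 13 gives $R_q\ge\log(k+1)$.

The quantum causal states of Ref. [1] have overlaps $\sum_y\sqrt{P(y|x)P(y|x')}=1-k/(m-1)$ for $x\ne x'$. Their average has one eigenvalue $1-k/m$, and $m-1$ equal eigenvalues with sum $k/m$. In bits,

$$C_q=H_2(k/m)+\frac km\log(m-1)=O(1/\log m).\qquad∎$$
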